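\documentclass[manuscript,nonacm]{acmart}
\usepackage{amsmath}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\title{The Price of Environmental Equity in Online Geographical Load Balancing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Equity-aware geographical load balancing (GLB) minimizes the sum of the energy cost, the largest regional carbon footprint and the largest regional water footprint. Footprints accumulate over a long horizon, but workloads must be routed online. We determine how much an online algorithm must lose against the unrestricted offline optimum. With $N$ data centers and $R$ kinds of footprint, we prove that the problem is asymptotically equivalent to ski rental with $R$ resources, in which buying is $\ln N$ times as expensive. The reductions in both directions preserve leading constants. For carbon and water, the optimal competitive ratio is $(\frac32+o(1))\ln N$. For one footprint, we obtain the whole frontier between energy and equity: a factor $\alpha>1$ on the energy cost requires, and permits, a factor $(\alpha\ln\frac{\alpha}{\alpha-1}+o(1))\ln N$ on the equity cost. A deterministic algorithm without forecasts attains these bounds. Neither randomization nor perfect forecasts covering an $o(1/\ln N)$ fraction of the horizon can improve them.
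\end{abstract}

\maketitle

\section{Introduction}

The data centers that serve AI models burden their host regions with emissions and water consumption. Since inference requests can be served in many places, the routing policy decides who carries that burden. Li, Yang, Wierman and Ren \cite{LYWR} showed that policies minimizing the total footprint can overload a few regions. They proposed minimizing the energy cost plus two separate equity costs: the largest long-term carbon footprint and the largest long-term water footprint of any region.

What an online algorithm can guarantee for this objective has remained unclear. The dual mirror descent algorithm of \cite{LYWR} has an additive gap that does not vanish with the horizon. Later work \cite{LHWR} proved impossibility results in a more general model and turned to a restricted offline benchmark. Classical load balancing \cite{ANR,AAFPW,IKKP} gives the order $\Theta(\log N)$ for $N$ data centers, by merging all the costs into a single maximum. That merger hides the questions an operator faces. What does it cost to protect regions against two harms that cannot be traded for each other? How much equity is lost by keeping the energy cost low? How long must a forecast be to help?

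In this paper, we answer these questions through one equivalence. Consider a small problem without any regions, in which $R$ resources can be bought and unmet demand is paid for as rent. We prove that the best guarantees for equitable GLB with $R$ footprints are asymptotically the best guarantees for this problem, with the factor on purchases multiplied by $\ln N$ (Theorem~\ref{thm:main}). Buying a resource corresponds to raising the footprint that every region may be asked to bear. Renting corresponds to paying for cleaner service.

The difficulty is to lose no constant factor. The offline footprint levels are unknown and can differ across footprints, and restarting with doubled guesses is too wasteful. Our algorithm keeps its regional prices across changes of scale. It summarizes long stretches of input as single rent-or-buy requests, whose answers set the learning rates of those prices. Conversely, we turn any GLB algorithm into a rent-or-buy strategy by expanding each request into a family of routing instances.

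In summary, we obtain the asymptotically optimal competitive ratio for the carbon-and-water objective of \cite{LYWR} with linear impact functions, the optimal trade-off between energy and equity, and the scale at which forecasts become useful.

\section{Problem Formulation}

There are $N$ data centers, $R$ kinds of footprint and $T$ time slots. The routing decision $x(t)$ lies in a nonempty compact convex set $\cX_t$, which encodes demands, capacities and latency restrictions. We write $|v|$ for the $\ell_1$ norm and $H_R=\sum_{k=1}^R1/k$.

\textbf{Energy cost.} Slot $t$ has an energy cost $g_t(x(t))$. A schedule $x=(x(1),\dots,x(T))$ has total energy cost $E(x)=\sum_t g_t(x(t))$.

\textbf{Environmental footprints.} Slot $t$ adds $f_{r,i,t}(x(t))$ to footprint $r$ of data center $i$. All $g_t$ and $f_{r,i,t}$ are nonnegative, continuous and convex. The worst regional footprints and the equity cost are
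\[
Y_r(x)=\max_{i\le N}\sum_{t=1}^T f_{r,i,t}(x(t)),\qquad Q(x)=\sum_{r=1}^R Y_r(x).
\]
Importance weights and regional weights, such as water stress, are absorbed into $f_{r,i,t}$.

\textbf{Information.} An algorithm with \emph{lookahead} $W\ge0$ knows $T$ and all data up to slot $t+W$ when it chooses $x(t)$. A randomized algorithm is judged by its expected cost on each fixed instance.

Our upper bounds hold in this generality. Our lower bounds use only \emph{basic instances}. These have one gateway with demand $0$ or $1$ in each slot, full routing flexibility and nonbinding capacities. Each data center's energy cost and footprints are proportional to its load, with time-varying coefficients.

\section{Optimal Equitable GLB}

\subsection{Objective}

We minimize $\cost(x)=E(x)+Q(x)$. For $R=2$, this is $T$ times the objective of \cite{LYWR} with linear impact functions, which is the case used in its experiments. An algorithm is \emph{$(\alpha,\beta)$-competitive} if, on every instance, its schedule $x$ satisfies
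\begin{equation}\label{eq:comp}
\cost(x)\le \alpha E(x')+\beta Q(x')\qquad\text{for every feasible schedule }x'.
\end{equation}
For given $T$ and $W$, let $\beta_{N,R}(\alpha)$ be the infimum of the attainable $\beta$. The optimal competitive ratio $\rho_{N,R}$ is the infimum of the $\rho$ for which $(\rho,\rho)$ is attainable.

\subsection{A Rent-or-Buy Problem}

Requests $(s_k,d_k)\in\RR_+^R\times\RR_+$ arrive one at a time. After seeing request $k$, a strategy chooses holdings $z_k\ge z_{k-1}$, where $z_0=0$, and pays the rent $\varphi_k(z_k)$, where
\[
\varphi_k(z)=\big(d_k-\ip{s_k}{z}\big)^+.
\]
It is \emph{$(\alpha,b)$-competitive} if, for every sequence of any length $K$,
\begin{equation}\label{eq:rob}
\sum_{k=1}^K\varphi_k(z_k)+|z_K|\le\alpha\sum_{k=1}^K\varphi_k(X)+b|X|\qquad\text{for all }X\in\RR_+^R.
\end{equation}
For $\alpha>1$, let $b_R(\alpha)$ be the infimum of the attainable $b$. To run a strategy \emph{at price $P$}, we send it $(s_k/P,d_k)$ and divide its answer by $P$. Then \eqref{eq:rob} holds with $P|z_K|$ and $bP|X|$ in place of $|z_K|$ and $b|X|$.

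Forbidding rent gives \emph{online fractional covering}. Here each $s_k\ne0$ and $d_k>0$, and the strategy must satisfy $\ip{s_k}{z_k}\ge d_k$. It is $\gamma$-competitive if $|z_K|\le\gamma|X|$ for every $X\ge0$ satisfying all the constraints. Let $\gamma_R$ be the infimum of the attainable $\gamma$. Theorem~\ref{thm:constants} below shows that $b_R(\alpha)$ is finite.

\begin{lem}\label{lem:basic}
\textup{(a)} If for every $K$ some strategy is $(\alpha,b)$-competitive on sequences of length at most $K$, then one strategy is so on all sequences. The same holds for covering.

\textup{(b)} Let $b>0$, $\eta\in(0,1)$ and $K\le\infty$. An $(\alpha,b)$-competitive strategy for at most $K$ requests yields a $\frac b{1-\eta}$-competitive covering strategy for at most $K$ constraints.

\textup{(c)} The function $b_R$ is nonincreasing and convex, hence continuous, and $\lim_{\alpha\to\infty}b_R(\alpha)=\gamma_R$.
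\end{lem}

\begin{proof}
(a) A strategy maps finite sequences to $\RR_+^R$. Competitiveness bounds its value on each sequence, so we may work in a product of compact sets. The maps that meet all requirements up to length $K$ form a nonempty closed set. These sets are nested, so they have a common point by Tychonoff's theorem.

(b) Let $m_k$ be the optimal value for the first $k$ constraints. Send the request $(M_ks_k,M_kd_k)$, where $M_k=bm_k/(\eta d_k)$. An optimal covering solution pays no rent, so \eqref{eq:rob} gives $|z_k|\le bm_k$ and $M_k(d_k-\ip{s_k}{z_k})\le bm_k$. Hence $z_k/(1-\eta)$ is feasible.

(c) Monotonicity is immediate, and convexity follows by averaging strategies. Part (b) gives $\gamma_R\le b_R(\alpha)$. For the converse, take a $\gamma$-competitive covering strategy and $\eta\in(0,1)$. Define
\[
F_k=\sum_{j\le k}\varphi_j,\qquad C_k=\{X\ge0:F_k(X)\le\eta^2|X|\}.
\]
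The sets $C_k$ are closed, convex, upward closed and decreasing in $k$. Adding $F_k(X)/\eta^2$ to one coordinate of any $X\ge0$ gives a point of $C_k$.

Let $w$ be the covering strategy's current vector, and let $z=w+\eta|w|\one$. On request $k$, while $z\notin C_k$, send the covering strategy a constraint $\ip{s}{X}\ge d$ that holds on $C_k$ and fails at $z$. Upward closure gives $s\ge0$. The new vector $w'$ has $\ip{s}{w'-w}>\eta|w|\,|s|$, so $|w'|>(1+\eta)|w|$. Also, $|w|\le\gamma(|X|+F_k(X)/\eta^2)$ at all times and for every $X$. Thus the loop ends, and we play $z_k=z$.

A maximal run of requests with the same $z$, ending at $k$, pays rent at most $F_k(z)\le\eta^2|z|$. From one run to the next, $|z|$ grows by a factor of at least $1+\eta$. The total rent is therefore at most $\eta(1+\eta)|z_K|$, and the total cost is at most
\[
(1+\eta+\eta^2)(1+R\eta)\,\gamma\,\big(|X|+F_K(X)/\eta^2\big).
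\]
Letting $\eta\to0$ and $\gamma\to\gamma_R$ completes the proof.
\end{proof}

\subsection{An Online Algorithm}

Fix $\delta\in(0,1]$ and set
\[
\nu=\frac{(1+\delta)^3}{\delta},\qquad L=\ln\frac{(1+\delta)N}{\delta},\qquad P=(1+\delta)^3(1+R\delta)L+\frac{48}{\delta^2}.
\]
Algorithm~\ref{alg} keeps a probability vector $q_r$ of regional prices for each footprint. It splits each slot into small pieces and routes each piece greedily at these prices. The prices follow a fixed-share update \cite{HW} with learning rate $1/\ell_r$. The scale $\ell_r$ is tied to the holdings $z$ of a rent-or-buy strategy by
\begin{equation}\label{eq:scale}
\ell_r=(1+\delta)^2(z_r+\delta|z|)+\underline\ell .
\end{equation}
We call the pieces between consecutive requests an \emph{epoch}.

\begin{algorithm}[t]
\caption{Equitable GLB from a rent-or-buy strategy}\label{alg}
\textbf{Input:} $\delta\in(0,1]$ and a rent-or-buy strategy, run at price $P$\;
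Serve slots at zero cost until the first slot $t_0$ with $c_0:=\min_{\cX_{t_0}}\big(g_{t_0}+\sum_r\max_i f_{r,i,t_0}\big)>0$\;
Set $\underline\ell=\delta c_0/((1+\delta)RL)$, $z=0$, $A=0$, $V=0\in\RR^R$, $q_{r,i}=1/N$, and compute $\ell$ by \eqref{eq:scale}\;
\For{$t=t_0,\dots,T$}{
 Choose an integer $n_t\ge1$ with $f_{r,i,t}\le n_t\delta\ell_r$ on $\cX_t$ for all $r,i$\;
 \For{each of $n_t$ pieces}{
  Choose $\hat x\in\arg\min_{\cX_t}\big(g_t+\nu\sum_{r,i}q_{r,i}f_{r,i,t}\big)$\;
  Set $u_{r,i}=f_{r,i,t}(\hat x)/(n_t\ell_r)$ and $v_r=\sum_iq_{r,i}u_{r,i}$\;
  Update $q_{r,i}\leftarrow\dfrac{q_{r,i}(1+u_{r,i})+\delta v_r/N}{1+(1+\delta)v_r}$, \ $A\leftarrow A+g_t(\hat x)/n_t$, \ $V\leftarrow V+v$\;
  \If{$|V|\ge1/\delta$}{
   Send the request $d=A+\nu\ip{\ell}{V}$, \ $s_r=\nu(1+(1+\delta)V_r)$\;
   Let $z$ be the answer, recompute $\ell$ by \eqref{eq:scale}, and reset $A=0$, $V=0$\;
  }
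 }
 Let $x(t)$ be the average of the $n_t$ points $\hat x$\;
}
\end{algorithm}

\begin{thm}\label{thm:upper}
Given an $(\alpha,b)$-competitive strategy, Algorithm~\ref{alg} is $(\alpha+\delta,\,bP+\delta)$-competitive. It uses neither $T$ nor lookahead.
\end{thm}

For $\delta=(\ln N)^{-1/3}$ and fixed $R$, we have $P=\ln N+O((\ln N)^{2/3})$. The next theorem shows that no substantially smaller price is possible.

\begin{thm}\label{thm:lower}
Let $K,n\ge1$ be integers and $\varepsilon\in(0,1)$. Suppose that $N\ge KRn+1$ and $T\ge K(W+1)(1+\varepsilon^{-1}\ln n)$. If a possibly randomized algorithm with lookahead $W$ is $(\alpha,\beta)$-competitive on basic instances, then some rent-or-buy strategy is
\[
\Big(\alpha,\ \frac{\beta}{(1-\varepsilon)\ln(n+1)}\Big)\text{-competitive}
\]
on all sequences of at most $K$ requests.
\end{thm}

The proofs are in Appendices~\ref{app:upper} and~\ref{app:lower}. Together they give our main result.

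\begin{thm}[Equivalence]\label{thm:main}
Fix $R\ge1$ and $\alpha>1$. Let $N\to\infty$, with $T$ and $W$ satisfying $(W+1)\ln N=o(T)$. Then
\[
\beta_{N,R}(\alpha)=\big(b_R(\alpha)+o(1)\big)\ln N,\qquad \rho_{N,R}=\big(\gamma_R+o(1)\big)\ln N.
\]
The upper bounds are attained deterministically and without lookahead. The lower bounds hold for randomized algorithms on basic instances.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:upper} with $\delta=(\ln N)^{-1/3}$. It gives $\limsup\beta_{N,R}(\alpha)/\ln N\le b_R(\alpha')$ for every $\alpha'\in(1,\alpha)$, and $\limsup\rho_{N,R}/\ln N\le b_R(\alpha')$ for every $\alpha'>1$. Lemma~\ref{lem:basic}(c) yields both upper bounds.

Now let $0<b<b_R(\alpha)$. By Lemma~\ref{lem:basic}(a), there is a $K$ for which no strategy is $(\alpha,b)$-competitive on at most $K$ requests. Fix $\varepsilon$ and put $n=\lfloor(N-1)/(KR)\rfloor$. Theorem~\ref{thm:lower} applies for large $N$ and gives $\beta_{N,R}(\alpha)\ge b(1-\varepsilon)\ln(n+1)$.

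Similarly, let $0<\gamma<\gamma_R$, and choose $K$ so that no covering strategy is $\gamma$-competitive on at most $K$ constraints. Theorem~\ref{thm:lower} and Lemma~\ref{lem:basic}(b) give $\rho_{N,R}\ge\gamma(1-\varepsilon)^2\ln(n+1)$. Since $\ln(n+1)=\ln N-O(1)$, both lower bounds follow.
\end{proof}

\section{The Price of Equity}

We now evaluate the constants in Theorem~\ref{thm:main}. The proof of the next theorem is in Appendix~\ref{app:constants}.

\begin{thm}\label{thm:constants}
For all $R\ge1$ and $\alpha>1$,
\begin{equation}\label{eq:sandwich}
\alpha\ln\frac{\alpha}{\alpha-1}+H_R-1\ \le\ b_R(\alpha)\ \le\ \frac{R+1}{2}\,\alpha\ln\frac{\alpha}{\alpha-1}.
\end{equation}
Moreover, if $\lambda=\ln\frac{R\alpha}{\alpha-1}\ge2$, then $\lambda-1\le b_R(\alpha)\le\lambda+2\ln\lambda+O(1)$, with an absolute implied constant.
\end{thm}

Both corollaries below assume the regime of Theorem~\ref{thm:main}.

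\subsection{Carbon and Water}

Letting $\alpha\to\infty$ in \eqref{eq:sandwich} gives $H_R\le\gamma_R\le(R+1)/2$. These bounds agree for $R\le2$.

\begin{cor}
The optimal competitive ratio for energy, carbon and water is
\[
\rho_{N,2}=\big(\tfrac32+o(1)\big)\ln N.
\]
\end{cor}

A single index that adds carbon and water within each region has $R=1$ and $\gamma_1=1$. Treating the two harms as non-substitutable therefore raises the optimal ratio by one half. For many footprints, Theorem~\ref{thm:constants} gives $\gamma_R=\ln R+O(\ln\ln R)$.

\subsection{Energy versus Equity}

\begin{cor}
For every fixed $\alpha>1$,
\[
\beta_{N,1}(\alpha)=\Big(\alpha\ln\frac{\alpha}{\alpha-1}+o(1)\Big)\ln N.
\]
For every fixed $R$, we have $\lim_{N\to\infty}\beta_{N,R}(1+\varepsilon)/\ln N=(1+o(1))\ln(R/\varepsilon)$ as $\varepsilon\to0$.
\end{cor}

With one footprint, the coefficients of $\ln N$ at $\alpha=2$, $1.1$ and $1.01$ are about $1.39$, $2.64$ and $4.66$. The two logarithms in $\ln(R/\varepsilon)\ln N$ multiply. In particular, no algorithm is $(1,O(\log N))$-competitive: a logarithmic guarantee on equity requires a markup on energy.

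\subsection{Forecasts}

By Theorem~\ref{thm:main}, lookahead $W=o(T/\ln N)$ changes none of the leading constants. This scale is sharp. Cut the horizon into blocks of at most $W+1$ slots and solve each block offline. By nonnegativity, each block's optimum is at most the overall optimum, and the cost is subadditive over blocks. Hence $\rho_{N,R}\le\lceil T/(W+1)\rceil$, which is $o(\ln N)$ when $W=\omega(T/\ln N)$. This worst-case threshold is consistent with the observation in \cite{LYWR} that a 24-hour forecast barely changed the regional disparity.

\section{Related Work}

GLB has long been used to reduce aggregate cost and emissions \cite{LLWLA}. The minimax objective studied here is from \cite{LYWR}. Dual mirror descent has vanishing regret for fairness-regularized allocation under i.i.d.\ inputs \cite{BLM}. For adversarial inputs, \cite{LHWR} shows that the gap cannot vanish, and that the competitive ratio can grow with $T$ for general convex fairness costs. Our horizon-independent bounds use the nonnegativity of footprints and the minimax form of the objective.

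For a single maximum load, the logarithmic order is classical \cite{ANR,AAFPW}, and its constant was sharpened in \cite{Car}. Vector loads are treated in \cite{IKKP}. We use the exponential prices of \cite{AAFPW}, the fixed-share update of \cite{HW}, and the shrinking-set adversary of \cite{ANR}. Water-filling is exactly minimax optimal for symmetric objectives when arrivals are polymatroid bases \cite{BDK}, a model without time-varying intensities or an energy term.

The closest results concern composed norms \cite{KMS,KMPS25}. In particular, \cite{KMPS25} bounds the ratio for a nested objective by a product of the ratios for its levels, up to constant and logarithmic factors. Running maxima of dual prices, which we use in Lemma~\ref{lem:comparator}, are also central to \cite{KMPS26}. These works give order bounds. To our knowledge, neither the leading constant for a sum of maxima nor its trade-off with an additive cost was known. Theorem~\ref{thm:main} is an asymptotically exact product rule, with a lower bound that matches whether or not the outer problem can be solved in closed form.

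The strategies in Appendix~\ref{app:constants} adapt known ideas. The one-resource strategy is randomized ski rental \cite{KMMO}, applied layer by layer as in capacity provisioning \cite{LCA}. The splitting of requests is a covering analogue of the quadratic rule of \cite{CKK}, where the factor $(R+1)/2$ also appears. The strategy for large $R$ is a variant of the multiplicative update of \cite{BN}.

\section{Concluding Remarks}

We have shown that online environmental equity is a rent-or-buy problem at price $\ln N$. This determines the optimal ratio for carbon and water, the frontier between energy and equity, and the forecast length needed to improve on them.

The results are worst-case and asymptotic in $N$, and the error terms are not small for a fleet of ten data centers. The number of pieces per slot in Algorithm~\ref{alg} depends on the range of the input. We do not treat nonlinear impact functions. Finally, we bound $b_R(\alpha)$ for $R\ge2$ and $\gamma_R$ for $R\ge3$, but do not give closed forms. By Theorem~\ref{thm:main}, any progress on these constants transfers to GLB without loss.

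\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

If $t_0$ does not exist, the algorithm has zero cost. Otherwise, number the nonempty epochs $1,\dots,K$. If the last epoch is incomplete, send its request at the end, for the analysis only. Let $A_k$ and $V^k$ be the final values of $A$ and $V$ in epoch $k$. Let $\ell^k$ be the scale used in that epoch, which is computed from $z_{k-1}$.

The scales never decrease, so $0\le u_{r,i}\le\delta$ and $0\le v_r\le\delta$ in every piece. Each $q_r$ remains a probability vector. Its entries stay at least $e^{-L}=\delta/((1+\delta)N)$, because $q_{r,i}\ge e^{-L}$ implies
\[
q_{r,i}(1+u_{r,i})+\delta v_r/N\ge e^{-L}\big(1+(1+\delta)v_r\big).
\]
We first bound the algorithm's cost.

\begin{lem}\label{lem:alg}
The schedule $x$ of Algorithm~\ref{alg} satisfies
\[
\cost(x)\le\sum_{k=1}^K\Big[A_k+(1+\delta)^2\ip{\ell^k}{V^k}\Big]+(1+\delta)L\,|\ell^K|.
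\]
\end{lem}

\begin{proof}
By convexity, $E(x)\le\sum_kA_k$, and footprint $r$ of data center $i$ is at most the sum of $\ell_ru_{r,i}$ over all pieces. Fix $r$ and $i$. Index the pieces by $m=1,\dots,M$, and write $\ell_m,u_m,v_m$ for the corresponding values. Let $G_m=L+\ln q_{r,i}\in[0,L]$, evaluated just before piece $m$, and let $G_{M+1}$ be the final value. The update gives
\[
\frac{u_m}{1+\delta}\le\ln(1+u_m)\le G_{m+1}-G_m+(1+\delta)v_m.
\]
Since $\ell_m$ is nondecreasing, summation by parts gives
\[
\sum_m\ell_m(G_{m+1}-G_m)=\ell_MG_{M+1}-\ell_1G_1-\sum_{m\ge2}(\ell_m-\ell_{m-1})G_m\le L\ell_M.
\]
Hence $Y_r(x)\le(1+\delta)L\ell^K_r+(1+\delta)^2\sum_k\ell_r^kV_r^k$. Summing over $r$ proves the claim.
\end{proof}

Next, we show that any offline schedule provides a good rent-or-buy solution.

\begin{lem}\label{lem:comparator}
Let $x'$ be feasible and let $X_r=Y_r(x')$. Then $\sum_k\varphi_k(X)\le E(x')$.
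\end{lem}

\begin{proof}
Divide the energy cost and footprints of $x'(t)$ equally among the $n_t$ pieces of slot $t$. Let $A'_k$ be the energy cost assigned to epoch $k$, and let $y'_{r,i}$ denote the footprints assigned to a piece. Summing the optimality of $\hat x$ against $x'(t)$ over epoch $k$ gives
\[
d_k=A_k+\nu\ip{\ell^k}{V^k}\le A_k'+\nu\sum_{r,i}\ \sum_{\text{pieces}}q_{r,i}\,y'_{r,i}\le A'_k+\nu\sum_rX_r\sum_iq^*_{r,i},
\]
where $q^*_{r,i}$ is the largest value of $q_{r,i}$ used in the epoch. One piece raises $q_{r,i}$ by at most $q_{r,i}u_{r,i}+\delta v_r/N$, and these amounts sum to $(1+\delta)v_r$ over $i$. Therefore $\sum_iq^*_{r,i}\le1+(1+\delta)V_r^k$, and so $d_k\le A'_k+\ip{s_k}{X}$. As $A'_k\ge0$, we get $\varphi_k(X)\le A'_k$. Now sum over $k$.
\end{proof}

It remains to compare the bracket in Lemma~\ref{lem:alg} with the rent. Fix $k$, and abbreviate $z=z_{k-1}$, $\ell=\ell^k$ and $V=V^k$. By \eqref{eq:scale},
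\[
(1+\delta)\ip{z}{V}\le\frac{\ip{\ell}{V}}{1+\delta}-(1+\delta)\delta|z|\,|V|.
\]
Since $\nu\delta/(1+\delta)=(1+\delta)^2$, it follows that
\begin{align*}
\varphi_k(z)&\ge A_k+\nu\big(\ip{\ell}{V}-(1+\delta)\ip{z}{V}-|z|\big)\\
&\ge A_k+(1+\delta)^2\ip{\ell}{V}+\nu|z|\big((1+\delta)\delta|V|-1\big).
\end{align*}
The last term is nonnegative in a complete epoch. In an incomplete final epoch, it is at least $-\nu|z_K|\ge-8|z_K|/\delta^2$.

The stopping rule gives $V_r\le1/\delta+\delta$, so every entry of $s_k$ is at most $(8/\delta)(1+4/\delta)\le40/\delta^2$. Thus
\[
\sum_k\varphi_k(z_{k-1})\le\sum_k\varphi_k(z_k)+\frac{40}{\delta^2}|z_K|.
\]
Finally, $|\ell^K|\le(1+\delta)^2(1+R\delta)|z_K|+R\underline\ell$. Substituting these bounds into Lemma~\ref{lem:alg}, and using the strategy's guarantee at price $P$, we obtain
\[
\cost(x)\le\sum_k\varphi_k(z_k)+P|z_K|+\delta c_0\le\alpha\sum_k\varphi_k(X)+bP|X|+\delta c_0.
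\]
Take $X$ as in Lemma~\ref{lem:comparator}, so that $|X|=Q(x')$. Nonnegativity gives $c_0\le E(x')+Q(x')$, which proves the theorem. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Replacing each random decision by its expectation preserves feasibility and lookahead. By convexity, it does not increase the cost. We may therefore assume that the algorithm is deterministic.

\textbf{Parameters.} Let $n_1=n$ and $n_{j+1}=n_j-\lceil\varepsilon n_j\rceil$, stopping at $n_{J+1}=0$. Then $J\le1+\varepsilon^{-1}\ln n$. Put
\[
\Delta_j=n_j-n_{j+1},\qquad\kappa_j=\Delta_j/n_j,\qquad\Gamma=\sum_{j=1}^J\kappa_j.
\]
Since $n_{j+1}+1>(1-\varepsilon)n_j$, we have $\ln\frac{n_j+1}{n_{j+1}+1}\le\kappa_j/(1-\varepsilon)$. Summing gives $\Gamma\ge(1-\varepsilon)\ln(n+1)$.

\textbf{The instance.} Reserve disjoint groups $G_{k,r}$ of $n$ data centers, for $k\le K$ and $r\le R$, and one spare data center. Request $k$, written $(s,d)$, is expanded into $J$ slots of unit demand. Each is followed by $W$ idle slots, which have no demand and no cost. After the last request, all slots are idle. The bound on $T$ leaves enough room. Requests with $d=0$ are answered by leaving the holdings unchanged, so assume $d>0$.

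For each $r$ with $s_r>0$, all of $G_{k,r}$ is initially \emph{active}. In the $j$th demand slot, $n_j$ of its members are active, and the costs per unit of load are as follows.
\begin{itemize}
\item An active member of $G_{k,r}$ has no energy cost. It incurs footprint $r$ equal to $\Delta_jd/(\Gamma s_r)$, and no other footprint.
\item Every other data center has energy cost $\kappa_jd/\Gamma$ and no footprint.
\end{itemize}
After the slot, we deactivate the $\Delta_j$ active members of each group that have the smallest accumulated footprint. Because of the idle slots, the algorithm acts in each demand slot before it sees the next one. Hence the construction is well defined, and its decisions for request $k$ do not depend on later requests.

\textbf{The strategy.} Let $p_{j,r}$ be the load that the algorithm sends to the active members of $G_{k,r}$ in the $j$th demand slot. Define
\[
m_{k,r}=\sum_{j=1}^J\frac{p_{j,r}\kappa_jd}{\Gamma s_r},
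\]
with $m_{k,r}=0$ if $s_r=0$. The strategy answers $z_{k,r}=\max_{k'\le k}m_{k',r}$.

The $j$th summand is the increase in the average footprint of the active members in that slot. Deactivation never lowers this average while active members remain. So some member of $G_{k,r}$ ends with footprint at least $m_{k,r}$. The algorithm's energy cost for request $k$ is
\[
\sum_j\Big(1-\sum_rp_{j,r}\Big)\frac{\kappa_jd}{\Gamma}=d-\ip{s}{m_k}=\varphi_k(m_k)\ge\varphi_k(z_k).
\]
Thus the strategy's total cost is at most the algorithm's cost.

\textbf{The offline schedule.} Fix $X\ge0$. For request $k$, choose $0\le X'\le X$ with $\ip{s}{X'}=\min\{d,\ip{s}{X}\}$. In the $j$th demand slot, spread the load $s_rX'_r/d$ equally over the $\Delta_j$ members of $G_{k,r}$ that are about to be deactivated. Send the remaining load $\varphi_k(X)/d$ to the spare data center.

Each group member is used at most once and receives footprint at most $X_r/\Gamma$. The energy cost for the request is $\varphi_k(X)$. This schedule $x'$ therefore has $E(x')=\sum_k\varphi_k(X)$ and $Q(x')\le|X|/\Gamma$. Now \eqref{eq:comp} gives \eqref{eq:rob} with $b=\beta/\Gamma$. \qed

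\section{Proof of Theorem~\ref{thm:constants}}\label{app:constants}

Write $D=\ln\frac{\alpha}{\alpha-1}$. A request with $s=0$ costs the strategy and the comparator the same amount, so we ignore such requests in the upper bounds.

\subsection{One Resource}

Let $\xi_k=d_k/s_k$. For each level $u>0$, put $S_k(u)=\sum_{j\le k:\,\xi_j>u}s_j$. Define
\[
\psi(S)=\min\{1,(\alpha-1)(e^S-1)\},\qquad z_k=\int_0^\infty\psi(S_k(u))\,du.
\]
The rent $s_k(\xi_k-z_k)^+$ is at most $\int_0^{\xi_k}s_k\big(1-\psi(S_k(u))\big)\,du$. Since $\psi$ is nondecreasing, the total rent and purchase cost charged to level $u$ is at most
\[
\int_0^{S}(1-\psi(\tau))\,d\tau+\psi(S)=\alpha\min\{S,D\},\qquad S=S_K(u).
\]
For any $X\ge0$, integrating over $u$ bounds the total cost by
\[
\alpha DX+\alpha\int_X^\infty S_K(u)\,du=\alpha DX+\alpha\sum_k\varphi_k(X).
\]
So this strategy is $(\alpha,\alpha D)$-competitive.

\subsection{The Upper Bound in \eqref{eq:sandwich}}

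For a request $(s,d)$, let $\omega=s/\|s\|_2$ and $\xi=d\,\omega/\|s\|_2$. Then $\ip{s}{\xi}=d$, so
\[
\varphi(z)\le\sum_rs_r(\xi_r-z_r)^+.
\]
Run the one-resource strategy separately in each coordinate $r$, on the requests $(s_r,s_r\xi_r)$.

Given $X\ge0$, set $Z_r=(X_r+\|X\|_2)/2$. The point $\ip{\omega}{X}\omega$ lies on the sphere with center $X/2$ and radius $\|X\|_2/2$, so its $r$th coordinate is at most $Z_r$. Consequently,
\[
\xi_r=\omega_r\ip{\omega}{X}+\omega_r\frac{d-\ip{s}{X}}{\|s\|_2}\le Z_r+\frac{\omega_r\varphi(X)}{\|s\|_2},
\qquad\text{and so}\qquad\sum_rs_r(\xi_r-Z_r)^+\le\varphi(X).
\]
Comparing coordinate $r$ with $Z_r$ and summing bounds the total cost by $\alpha\sum_k\varphi_k(X)+\alpha D|Z|$. Finally, $|Z|\le\frac{R+1}2|X|$.

\subsection{The Lower Bound in \eqref{eq:sandwich}}

Consider an $(\alpha,b)$-competitive strategy. Take an integer $m>D$, put $h=D/m$, and send $m$ copies of the request $(h\one,h)$. Let $C_k$ be the rent paid on the first $k$ of them, and let $G_k=\alpha-1+\alpha hk-C_k$. Comparison with $X=0$ gives $|z_k|\le\alpha hk-C_k$. Hence
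\[
G_k-G_{k-1}=\alpha h-h(1-|z_k|)^+\le h(\alpha-1+|z_k|)\le hG_k.
\]
So $G_m\le(\alpha-1)(1-h)^{-m}$, which tends to $\alpha$ as $m\to\infty$. Therefore $C_m\ge\alpha D-1-o(1)$.

Next, take $M>b$ and start with $S=\{1,\dots,R\}$. Send the request $(M\one_S,M)$, remove from $S$ a coordinate with the largest holding, and repeat until $S$ is empty. After each request, a unit vector on the current $S$ has paid no rent at all. The strategy's total cost is thus at most $b$, and in particular $\sum_{r\in S}z_r\ge1-b/M$. The removed coordinate then has holding at least $(1-b/M)/|S|$. At the end,
\[
b\ge C_m+(1-b/M)H_R.
\]
Letting $M,m\to\infty$ gives $b\ge\alpha D+H_R-1$. This is at least $D+\ln R-1=\lambda-1$.

\subsection{The Upper Bound for Large $\lambda$}

Fix $\varepsilon>0$ and $\eta\in(0,1)$. Process each request $(s,d)$ for one unit of continuous time. While $\varphi(z)>0$, increase the holdings by
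\[
\dot z_r=(1-\eta)s_rz_r+\frac{\varepsilon}{R}\,h,\qquad h=\varphi(z)+(1-\eta)\ip{s}{z}.
\]
Let $c$ start at $0$ and grow at rate $\varphi(z)+|\dot z|=(1+\varepsilon)h$ during these periods. Since $\varphi(z)$ only decreases while a request is processed, the final value of $c$ bounds the total cost. Also, $z_r\ge\varepsilon c/((1+\varepsilon)R)$ at all times.

For $X=0$, we have $h\le d$, so $c\le(1+\varepsilon)\sum_k\varphi_k(0)$. For $X\neq0$, we may assume that $c$ reaches $|X|$, since otherwise the bound below is immediate. From that moment on, consider
\[
\Phi=\frac1{1-\eta}\sum_rX_r\ln^+\frac{X_r}{\eta z_r}.
\]
Its initial value is at most $\frac{|X|}{1-\eta}\ln\frac{(1+\varepsilon)R}{\varepsilon\eta}$. While the holdings move, a coordinate with $\eta z_r<X_r$ decreases $\Phi$ at rate at least $s_rX_r$. Every other coordinate has $s_rX_r\le\eta s_rz_r$. Hence, almost everywhere in these periods,
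\[
h=d-\eta\ip{s}{z}\le\varphi(X)+\ip{s}{X}-\eta\ip{s}{z}\le\varphi(X)-\dot\Phi.
\]
Integrating gives
\[
c\le(1+\varepsilon)\sum_k\varphi_k(X)+\Big(1+\frac{1+\varepsilon}{1-\eta}\ln\frac{(1+\varepsilon)R}{\varepsilon\eta}\Big)|X|.
\]
Choose $\eta=1/\lambda$ and $\varepsilon=\min\{\alpha-1,1/\lambda\}$. Then $1+\varepsilon\le\alpha$ and $\frac{1+\varepsilon}{\varepsilon}\le\frac{\alpha}{\alpha-1}(\lambda+1)$. Therefore
\[
b_R(\alpha)\le1+\frac{\lambda+1}{\lambda-1}\big(\lambda+\ln(\lambda^2+\lambda)\big)=\lambda+2\ln\lambda+O(1),
\]
which completes the proof. \qed

\end{document}
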